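# CONVERSE SECOND ORDER DUALITY FOR A NON-DIFFERENTIABLE PROGRAMMING PROBLEM

Claude

*Autonomous unpublished manuscript*

A converse duality theorem is proved for the general second order Mond-Weir dual of a feasible non-differentiable programming problem. Under global second order pseudo-invexity and quasi-incavity conditions, a dual optimal solution at which one Hessian matrix is nonsingular guarantees a primal optimal solution of the same value. No condition on third derivatives and no constraint qualification is needed. For the Mangasarian type dual with a positive definite Hessian, the same conclusion is obtained under a weaker form of pseudo-invexity.

## 1. INTRODUCTION

Mond [8] gave a Wolfe type dual to the problem

$$\text{(P)}\qquad \text{Minimise } \varphi(x)=f(x)+(x^TBx)^{1/2}\quad\text{subject to } g(x)\ge 0,$$

in which $B$ is symmetric and positive semi-definite. Throughout, $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. A Mond-Weir type dual is due to Chandra, Craven and Mond [3]. Building on Mangasarian [6] and Mond and Weir [9], Zhang and Mond [14] included both in one second order dual.

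To write it down, split $\{1,\dots,m\}$ into disjoint sets $I_0,I_1,\dots,I_r$. Let $\Lambda=\{(y,w): y\ge0,\ w^TBw\le1\}$, and for $(y,w)\in\Lambda$ put

$$F(x)=F_{y,w}(x)=f(x)-\sum_{i\in I_0}y_ig_i(x)+x^TBw,\qquad G_\alpha(x)=\sum_{i\in I_\alpha}y_ig_i(x).$$

For a $C^2$ function $h$ put

$$Dh(u,p)=\nabla h(u)+\nabla^2h(u)p,\qquad Qh(u,p)=h(u)-\tfrac12p^T\nabla^2h(u)p.$$

The dual of [14] is

$$\begin{aligned}\text{(2GD)}\qquad &\text{Maximise } &&QF(u,p)\\ &\text{subject to } &&DF(u,p)=\textstyle\sum_{\alpha=1}^r DG_\alpha(u,p),\\ &&&QG_\alpha(u,p)\le0,\quad \alpha=1,\dots,r,\\ &&&(y,w)\in\Lambda .\end{aligned}$$

Fixing $p=0$ gives the first order dual (GD). The case $r=0$ is the Mangasarian type dual (2MD).

The converse theorem [14, Theorem 6] asserts that $x^*$ solves (P) whenever $(x^*,y^*,w^*,p^*)$ solves (2GD), second order invexity conditions hold, and

(i) the matrix $\nabla[\nabla^2f(x^*)-\nabla^2y^{*T}g(x^*)]p^*$ is definite;

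(ii) the rows of $\nabla^2F(x^*),\nabla^2G_1(x^*),\dots,\nabla^2G_r(x^*)$, taken together, are linearly independent.

Its proof arrives at $p^*=0$, which is incompatible with (i). Moreover (ii) asks for $(r+1)n$ independent vectors in $\mathbb R^n$, so it fails whenever $r\ge1$.

Yang and Zhang [13] drew attention to shortcomings of this theorem and proposed a modified one. Converse theorems for a related Fritz John dual were given by Husain, Rueda and Jabeen [5] and by Yang, Yang and Teo [12]. As far as I know, all such results add hypotheses that force $p^*=0$, and then conclude that $x^*$ solves (P). But an optimal solution of (2GD) may well have $p^*\ne0$, and Example 1 shows that neither $x^*$ nor $x^*+p^*$ need solve (P).

This paper proves converse duality without forcing $p^*=0$. In Section 2 the invexity conditions are imposed on all of $\mathbb R^n$, with a kernel $\eta(x,u)$ that does not depend on $p$. We drop (i), and of (ii) we keep only the nonsingularity of $\nabla^2F(x^*)$. If (P) is feasible, or if $r=0$, then (P) has an optimal solution and the two optimal values agree. Furthermore, $x^*$ solves (P) exactly when $p^*=0$ (Theorem 3). Examples show that neither nonsingularity nor feasibility can be omitted. In Section 3 the kernel may depend on $p$, and we prove existence and equality of values for (2MD) when $\nabla^2F(x^*)$ is positive definite (Theorem 4).

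Standard convex analysis [10] is used freely. In particular,

$$(x^TBx)^{1/2}=\max\{x^TBw: w^TBw\le1\},\tag{1}$$

and the subgradients of this function at $x$ are the vectors $Bw$ with $w$ attaining the maximum. By (1), $F(x)\le\varphi(x)$ whenever $g(x)\ge0$. A function is called coercive if it tends to $+\infty$ as $|x|\to\infty$.

## 2. SECOND ORDER DUALITY

The following notions are taken from [2, 14].

DEFINITION 1: Let $\eta:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$. A $C^2$ function $h$ is *second order pseudo-invex* with respect to $\eta$ if, for all $x,u,p\in\mathbb R^n$,
$$\eta(x,u)^TDh(u,p)\ge0\implies h(x)\ge Qh(u,p).$$
It is *second order quasi-incave* with respect to $\eta$ if the reverse implication holds for all $x,u,p$.

DEFINITION 2: $h$ is *weakly second order pseudo-invex* if $Dh(u,p)=0$ implies $Qh(u,p)\le\inf h$.

Second order pseudo-invexity implies the weak property, and becomes equivalent to it if $\eta$ may depend on $p$ (take $\eta=-Dh(u,p)$). A function with the weak property is bounded below as soon as its Hessian is nonsingular at one point.

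We say that $(y,w)\in\Lambda$ *satisfies* (H) if $F$ is second order pseudo-invex and $G_1,\dots,G_r$ are second order quasi-incave, all with respect to one $\eta$.

**LEMMA 1.** Let $h$ be $C^2$, $h(u)>0$ and $0<\gamma<1/2$. If $u$ is a local minimiser of $h(x)^\gamma-s^Tx$ for some $s$, then there is a $p$ with $Dh(u,p)=0$ and $Qh(u,p)>0$.

PROOF: Put $a=\nabla h(u)$ and $H=\nabla^2h(u)$. By the second order necessary condition, $H-(1-\gamma)aa^T/h(u)$ is positive semi-definite. So $a$ is orthogonal to $\ker H$, and $Hp=-a$ has a solution. The number $t=p^THp=-a^Tp$ satisfies $t\ge(1-\gamma)t^2/h(u)$. Hence $t\le h(u)/(1-\gamma)<2h(u)$. ∎

The next lemma is a form of one of Hartman and Nirenberg [4]. A proof is included for completeness.

**LEMMA 2.** Let $h\in C^2(\mathbb R^n)$. Let $O$ be an open set which contains every segment that meets it and on which $\nabla h$ is constant. Let $U$ be the set of points of $O$ where $\nabla^2h$ is not positive semi-definite, and let $u\in U$ maximise the rank of $\nabla^2h$ over $U$. Then $A=u+\ker\nabla^2h(u)$ lies in $U$, and $\nabla h$ and $\ker\nabla^2h$ are constant on $A$.

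PROOF: Let $N=\ker\nabla^2h(u)$. Write $x=(x',x'')\in N^\perp\times N$ and $M=\nabla^2_{x'x'}h$. Call a point of $U$ regular if $\ker\nabla^2h=N$ there. At such a point $M$ is invertible.

Near a regular point $x$, the Schur complement of $M$ in $\nabla^2h$ vanishes, since the rank is maximal. Solve $\nabla_{x'}h=s'$ locally for $x'=\xi(s',x'')$, and put $\sigma(s',x'')=s'^T\xi-h(\xi,x'')$. Then
$$\nabla_{s'}\sigma=\xi,\qquad \nabla_{x''}\sigma=-\nabla_{x''}h.$$
So $\sigma$ is $C^2$, with $\nabla^2_{s's'}\sigma=M^{-1}$ and $\nabla^2_{x''x''}\sigma=0$. For fixed $s'$, it follows that $\xi$ and $M^{-1}$ are affine in $x''$ and that $\nabla_{x''}h$ is constant. The derivative of $\xi$ in $x''$ is $-M^{-1}\nabla^2_{x'x''}h$, which vanishes at $x$. Thus on a neighbourhood of $x$ in $x+N$, the gradient is constant, all points are regular, and $M^{-1}$ is affine.

Now let $\zeta\in N$, and suppose $u+\tau\zeta$ is regular for $0\le\tau<T<\infty$. The gradient is constant on the closed segment, so $u+T\zeta\in O$. Since $M^{-1}$ is affine in $\tau$, the matrix $M$ is invertible at $\tau=T$ too, and has the same inertia as at $u$. Hence $u+T\zeta\in U$, and by continuity it is regular. So every point of the half-line is regular. ∎

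**PROPOSITION 1.** Let $h$ be convex and weakly second order pseudo-invex, with $\nabla^2h(u_0)$ nonsingular for some $u_0$. Then $h$ has exactly one minimiser and is coercive.

PROOF: We may assume $\inf h=0$. Let $K=\{h\le1\}$ and $Z=\{h=0\}$. The range of $\nabla h$ contains an open ball $\Theta$. For $s\in\Theta$ the function $h(x)-s^Tx$ is bounded below, and hence coercive because $\Theta$ is open. So $-s^Tx$ is coercive on $K$.

Fix $s\in\Theta$. Choose $x_0$ with $h(x_0)\le1/16$, and $\varepsilon>0$ with $\varepsilon(\max_Ks^Tx-s^Tx_0)<1/2$. For $1/4\le\gamma<1/2$, the function $h^\gamma-\varepsilon s^Tx$ attains its minimum over $K$, and comparison with $x_0$ shows that $h<1$ at every minimiser. By Lemma 1 and Definition 2, $h=0$ there. Thus $Z\ne\emptyset$, the function $s^Tx$ has a maximiser $z$ on $Z$, and
$$h(x)^\gamma\ge\varepsilon s^T(x-z)\qquad(x\in K).$$
Let $\gamma\to1/2$. As $K$ is a neighbourhood of $z$, Taylor's formula gives
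$$\zeta^T\nabla^2h(z)\zeta\ge2\varepsilon^2(s^T\zeta)^2\qquad(\zeta\in\mathbb R^n).$$
If $z'\in Z$, then $h$ vanishes on $[z,z']$, so $s^T(z'-z)=0$. Hence $s^Tx$ is constant on $Z$ for every $s\in\Theta$, and $Z$ is a single point. A convex function on $\mathbb R^n$ with exactly one minimiser is coercive. ∎

**PROPOSITION 2.** Suppose $(y,w)$ satisfies (H) and $\nabla^2F$ is nonsingular at some point. Then $F$ is convex and coercive with exactly one minimiser, and each $G_\alpha$ is concave.

PROOF: Suppose $F$ is not convex. Take $u$ as in Lemma 2, with $h=F$ and $O=\mathbb R^n$, and put $H=\nabla^2F(u)$. Since $u$ is not a minimiser, there is an $x$ with $F(x)<F(u)$. Let $\eta=\eta(x,u)$. Whenever $p^THp\le0$ we have $F(x)<QF(u,p)$, and so
$$\eta^T\nabla F(u)+\eta^THp<0.$$
Taking $p=0$ gives $\eta^T\nabla F(u)<0$. Replacing $p$ by $\tau p$, $\tau\in\mathbb R$, shows that $\eta^THp=0$ on the nonempty open set $\{p:p^THp<0\}$. Thus $H\eta=0$. By Lemma 2, $F$ is affine and nonconstant on the line $u+\mathbb R\eta$. This is impossible, since $F$ is bounded below. So $F$ is convex and Proposition 1 applies. Let $z$ be the minimiser of $F$.

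Suppose $G=G_\alpha$ is not concave. Let $U$ be as in Lemma 2, with $h=-G$ and $O=\mathbb R^n$. Take any $v\in U\setminus\{z\}$ and put $\eta=\eta(z,v)$. Since $F(z)<F(v)$, we have $\eta^T\nabla F(v)<0$. If $p^T\nabla^2G(v)p>0$, then $G(z)\ge QG(v,\tau p)$ for all large $|\tau|$, so $\eta^TDG(v,\tau p)\ge0$ for these $\tau$. As before, $\nabla^2G(v)\eta=0$. Therefore
$$\nabla F(v)\text{ is not orthogonal to }\ker\nabla^2G(v)\qquad(v\in U\setminus\{z\}).\tag{2}$$
The points of maximal rank in $U$ form an open set. Choose such a point $u$, taking it outside the proper affine subspace $z+\ker\nabla^2G(z)$ if $z\in U$. Then the set $A$ of Lemma 2 does not contain $z$. The coercive function $F$ has a minimiser $v$ on $A$, and this contradicts (2). ∎

The last lemma uses the quadratic penalty, as in McShane's proof of the multiplier rule [7]. It needs no convexity.

**LEMMA 3.** Suppose $F_{y,w}$ is coercive for some $(y,w)\in\Lambda$. Suppose also that (P) is feasible, or that $r=0$ and $\sup\text{(GD)}<\infty$. Then (P) has an optimal solution, and $\min\text{(P)}\le\sup\text{(GD)}$.

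PROOF: Let $g_i^-=\max(-g_i,0)$ and $\Pi_k=\varphi+k|g^-|^2$ for $k=1,2,\dots$. By (1), $\Pi_k\ge F_{y,w}-|y|^2/4$, so $\Pi_k$ has a minimiser $x_k$. Put $y_k=2kg^-(x_k)$. By the first order condition there is a $w_k$ with $(y_k,w_k)\in\Lambda$,
$$\nabla f(x_k)+Bw_k=\nabla y_k^Tg(x_k),\qquad x_k^TBw_k=(x_k^TBx_k)^{1/2}.$$
Also $(y_k)_ig_i(x_k)=-2kg_i^-(x_k)^2\le0$. So $(x_k,y_k,w_k)$ is feasible for (GD). Its value is at least $\varphi(x_k)$, and at least $\Pi_k(x_k)$ when $r=0$.

Since also $\Pi_k(x_k)\le\inf\text{(P)}$, the numbers $\Pi_k(x_k)$ are bounded above under either hypothesis. Hence $(x_k)$ is bounded and $g^-(x_k)\to0$. A cluster point $\bar x$ is feasible for (P), and $\varphi(\bar x)$ exceeds neither $\inf\text{(P)}$ nor $\sup\text{(GD)}$. ∎

Weak duality is [14, Theorem 4]. We repeat the argument because its steps are needed later.

**THEOREM 1.** (Weak Duality) Let $(u,y,w,p)$ be feasible for (2GD), and let $(y,w)$ satisfy (H). Then $F(x)\ge QF(u,p)$ whenever $G_\alpha(x)\ge0$ for $\alpha=1,\dots,r$. In particular, $\inf\text{(P)}\ge QF(u,p)$.

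PROOF: From $G_\alpha(x)\ge0\ge QG_\alpha(u,p)$ we get
$$\eta(x,u)^TDG_\alpha(u,p)\ge0,\qquad\alpha=1,\dots,r.\tag{3}$$
Summing gives $\eta(x,u)^TDF(u,p)\ge0$, and pseudo-invexity applies. ∎

The strong duality theorem of [14] assumes a primal optimal solution and a constraint qualification. With one nonsingular Hessian, the first follows and the second is not needed for equality of the values.

**THEOREM 2.** (Strong Duality) Suppose that (P) is feasible, that (H) holds at every feasible point of (2GD), and that $\nabla^2F(u)$ is nonsingular at one feasible point $(u,y,w,p)$. Then (P) has an optimal solution, and
$$\min\text{(P)}=\sup\text{(GD)}=\sup\text{(2GD)}.$$

PROOF: Proposition 2 and Lemma 3 give an optimal solution, with $\min\text{(P)}\le\sup\text{(GD)}\le\sup\text{(2GD)}$. Theorem 1 gives $\sup\text{(2GD)}\le\min\text{(P)}$. ∎

In the main theorem, (H) is required for a single pair of multipliers.

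**THEOREM 3.** (Converse Duality) Let $(x^*,y^*,w^*,p^*)$ be optimal for (2GD), with value $d$, and form $F$ and $G_\alpha$ with $(y^*,w^*)$. Suppose that $(y^*,w^*)$ satisfies (H) and that $\nabla^2F(x^*)$ is nonsingular. If $r\ge1$, suppose also that (P) is feasible. Then:

(a) (P) has an optimal solution, and $\min\text{(P)}=d$.

(b) Every optimal solution of (P) solves the convex problem of minimising $F$ subject to $G_\alpha\ge0$, $\alpha=1,\dots,r$. If $r=0$, then $\nabla F$ has exactly one zero, and it is the only optimal solution of (P).

(c) $x^*$ is optimal for (P) if and only if $p^*=0$. In that case it is the only optimal solution.

(d) $p^{*T}DG_\alpha(x^*,p^*)=0$ for $\alpha=1,\dots,r$.

PROOF: By Proposition 2, $F$ is convex and coercive with one minimiser, and each $G_\alpha$ is concave. In particular, $H=\nabla^2F(x^*)$ is positive definite.

Since $\sup\text{(GD)}\le d$, Lemma 3 gives an optimal solution of (P) and $\min\text{(P)}\le d$. Theorem 1 gives the opposite inequality. This proves (a).

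Let $\bar x$ be any optimal solution of (P). Then $G_\alpha(\bar x)\ge0$ and $F(\bar x)\le\varphi(\bar x)=d$. So (b) follows from Theorem 1.

If $x^*$ is optimal for (P), then $d=\varphi(x^*)\ge F(x^*)=d+\frac12p^{*T}Hp^*$, whence $p^*=0$. Conversely, let $p^*=0$. The convex function $L=F-\sum_{\alpha=1}^r G_\alpha$ has zero gradient and a positive definite Hessian at $x^*$, so $x^*$ is its only minimiser. Since $G_\alpha(x^*)\le0\le G_\alpha(\bar x)$,
$$L(\bar x)\le F(\bar x)\le d=F(x^*)\le L(x^*).$$
Hence $\bar x=x^*$, which proves (c).

For (d) we may assume $p^*\ne0$. Put $\eta=\eta(\bar x,x^*)$. By (3), $\eta^TDF(x^*,p^*)\ge0$. If $p^THp<p^{*T}Hp^*$, then $F(\bar x)\le d<QF(x^*,p)$, so $\eta^TDF(x^*,p)<0$. It follows that $\eta\ne0$, that $\eta^TDF(x^*,p^*)=0$, and that $p^*$ maximises $\eta^THp$ over the ellipsoid $p^THp\le p^{*T}Hp^*$. So $\eta$ is a positive multiple of $p^*$. The nonnegative numbers $\eta^TDG_\alpha(x^*,p^*)$ have sum zero, and (d) follows. ∎

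We note some special cases. For the pure Mond-Weir type dual ($I_0=\emptyset$, $r=1$), the only regularity required at the dual solution is that $\nabla^2f(x^*)$ be nonsingular. By (c), (d) and concavity, $x^*$ itself solves (P) if, for just one $\alpha$, the matrix $\nabla^2G_\alpha(x^*)$ is nonsingular and $p^{*T}\nabla G_\alpha(x^*)\le0$. The hypotheses can be met for every $r$: if $f$ is a strictly convex quadratic and the $g_i$ are concave quadratics, then $\nabla^2F$ is nonsingular and (H) holds with $\eta=x-u$.

EXAMPLE 1: Let $n=m=1$, $r=0$, $B=0$ and $g\equiv1$. Take a smooth odd function $\kappa$ that is concave and nondecreasing on $[0,\infty)$ and equal to $1$ on $[1,\infty)$. Put $k(x)=x+c\kappa(x)$ and $f=k^2$. For small $c>0$ we have $f''>0$ and $f'^2-2ff''=-4k^3k''\ge0$.

If $f(x)<Qf(u,p)$, then $|x|<|u|$ and $(f''(u)p)^2<2f(u)f''(u)\le f'(u)^2$. Hence $(x-u)Df(u,p)<0$, and (H) holds with $\eta=x-u$. The point $(x^*,y^*,w^*,p^*)=(1,0,0,-1-c)$ is dual optimal, with value $0$, and Theorem 3 applies. The only optimal solution of (P) is $0$, which is neither $x^*$ nor $x^*+p^*$.

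EXAMPLE 2: Nonsingularity cannot be omitted. Let $n=2$, $f(x)=-x_1$, $B=I$ and $g(x)=x_2-1$. Dual feasibility forces $y=0$ and $w=(1,0)$. Then $F\equiv0$, (H) holds, and every dual feasible point is optimal. The infimum of (P) is $0$ and is not attained.

EXAMPLE 3: Feasibility cannot be omitted when $r\ge1$. Let $f(x)=x^2$, $B=0$, $g\equiv-1$, $I_0=\emptyset$ and $r=1$. The point $(0,0,0,0)$ is dual optimal and satisfies the other hypotheses of Theorem 3.

## 3. DUALITY UNDER WEAK SECOND ORDER PSEUDO-INVEXITY

The wording of the definitions in [14] can also be read as allowing $\eta$ to depend on $p$. Theorem 1 is unaffected by this. By Proposition 1, so is Theorem 3(a) if $F$ is assumed convex.

Proposition 2, however, fails. For $h(x)=(x_2-x_1^2)^2$, direct calculation shows that $Dh(u,p)=0$ implies $Qh(u,p)=0$, and that $\nabla^2h$ is positive definite where $x_2<x_1^2$. Yet $h$ is neither convex nor coercive. Converse duality for (2MD) nevertheless survives.

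The idea is to continue a convex piece of the function until its gradient approaches zero. We use an approximate version of the continuous Newton method (see Smale [11]). The spreading of convexity from one point is reminiscent of Ball's theorem on functions with locally injective gradient [1], but no injectivity is assumed here.

**PROPOSITION 3.** Let $E\in C^2(\mathbb R^n)$ be bounded below. Suppose that $\nabla E(x)$ lies in the range of $\nabla^2E(x)$ for every $x$, and that $\nabla^2E(u_0)$ is positive definite for some $u_0$. Then there are a convex function $\Phi:\mathbb R^n\to\mathbb R$ with $\Phi\ge\inf E$, an open set $X$ on which $\Phi=E$, a nonempty open convex cone $\Gamma$ and a number $\rho>0$ with the following property. For each $s\in\Gamma$ with $|s|<\rho$, the function $\Phi(x)-s^Tx$ attains its minimum, and does so only in $X$.

PROOF: Write $H=\nabla^2E$. After moving $u_0$ slightly and changing variables linearly, we may assume $\nabla E(u_0)=e=(1,0,\dots,0)$. Let $N$ be an open ball about $u_0$ on which $H$ is positive definite, and let $\xi$ be the inverse of $\nabla E|_N$. Choose $0<\beta<1/2$ so that $\xi$ is defined on the closed ball of radius $3\beta$ about $e$. With $s=(s_1,s')$, put
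$$\Gamma=\{s:|s'|<\beta s_1\},\qquad q(s)=-\big(s_1^2-|s'|^2/\beta^2\big)^{1/2}+\beta^{-3}\max(s_1-1,0)^2.$$
The function $q$ is convex and $C^1$ on $\Gamma$, and positively homogeneous where $s_1\le1$.

For $0<\lambda\le1$, the set $V_\lambda=\{s\in\Gamma:q(s)<-\lambda\}$ is nonempty, open and convex, with compact closure in $\Gamma$. On it, $\lambda<s_1<1+\beta$. On its boundary, $q=-\lambda$ and $\nabla q\ne0$. The map $\xi$ is defined at all points of $\overline V_\lambda$ with $s_1\ge1-\beta$.

Let $X_\lambda$ be the component of $\{x:\nabla E(x)\in V_\lambda\}$ containing $\xi(V_1)$. It contains $\xi(s)$ for all $s\in V_\lambda$ with $s_1>1-\beta$, and $\nabla E$ maps $\partial X_\lambda$ into $\partial V_\lambda$. Call $\lambda$ *good* if $X_\lambda$ is bounded and
$$E(x)\ge E(v)+\nabla E(v)^T(x-v)\qquad(x,v\in X_\lambda).\tag{4}$$
The value $1$ is good, since $\xi(V_1)$ is open and closed in $(\nabla E)^{-1}(V_1)$ and so equals $X_1$.

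If $\lambda$ is good, then $H$ is positive semi-definite on $\overline X_\lambda$, and
$$x\in\overline X_\lambda,\quad s=\nabla E(x),\quad s_1>1-\beta\quad\implies\quad x=\xi(s).\tag{5}$$
Indeed, for $x\in X_\lambda$, (4) gives $(x-\xi(t))^T(s-t)\ge0$ for all $t$ near $s$, which forces $x=\xi(s)$. The general case follows by continuity.

*Step 1. If $0<\lambda<1$ and every $\mu\in(\lambda,1]$ is good, then $\lambda$ is good.*

The set $X_\lambda$ is the union of the nested sets $X_\mu$, $\mu>\lambda$, so (4) holds. Let $x\in X_\lambda$, $x\ne0$, and $s=\nabla E(x)$. If $s_1>1-\beta$, then $x\in N$ by (5).

Otherwise $\hat s=s/s_1$ lies in the compact subset $\{t:t_1=1,\ q(t)\le-\lambda/(1-\beta)\}$ of $V_\lambda$. So there is a $\delta\in(0,\beta)$, independent of $x$, such that $t=\hat s+\delta x/|x|\in V_\lambda$. Applying (4) to $x$ and $\xi(t)\in N$, in both orders, gives
$$t^Tx-C\le E(x)\le s^Tx+C,$$
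with $C$ independent of $x$. As $E$ is bounded below, $s^Tx\ge-C'$ for a constant $C'\ge0$, and so $\hat s^Tx\ge-C'/\lambda$. Hence
$$\delta|x|\le2C-(1-s_1)\hat s^Tx\le2C+C'/\lambda .$$

*Step 2. The boundary of $X_\lambda$.*

Put $\psi=q\circ\nabla E$ and $a=(\nabla q)\circ\nabla E$, so that $\nabla\psi=Ha$. If $\lambda$ is good, then
$$a^THa>0\quad\text{on }\partial X_\lambda.\tag{6}$$
Since $H$ is positive semi-definite there, it is enough to show $Ha\ne0$. Let $x\in\partial X_\lambda$ and $s=\nabla E(x)$. If $s_1>1-\beta$, then $H$ is nonsingular by (5), and $a\ne0$. Otherwise write $s=Hv$. Homogeneity gives $v^THa=s^T\nabla q(s)=-\lambda\ne0$.

Next suppose only that $X_\lambda$ is bounded and satisfies (6). Then $\nabla\psi\ne0$ on $\partial X_\lambda$, so near each boundary point $X_\lambda$ coincides with $\{\psi<-\lambda\}$ and $\overline X_\lambda$ with $\{\psi\le-\lambda\}$. We claim that
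$$\text{for } s\in V_\lambda,\text{ every minimiser of } E(x)-s^Tx\text{ over }\overline X_\lambda\text{ lies in }X_\lambda.\tag{7}$$
At $x\in\partial X_\lambda$, the direction $-a$ points into $X_\lambda$ by (6). With $t=\nabla E(x)$, the derivative of $E(x)-s^Tx$ in this direction is
$$\nabla q(t)^T(s-t)\le q(s)-q(t)<0.$$
This proves (7).

*Step 3. If $\lambda$ is good, so is every $\mu<\lambda$ close enough to $\lambda$.*

By Step 2, $\overline X_\lambda$ has a bounded open neighbourhood $W$ such that $\psi$ is defined on $\overline W$ and $\psi>-\lambda$ on $\overline W\setminus\overline X_\lambda$. For $\mu$ near $\lambda$, the connected set $X_\mu$ misses $\partial W$ and so lies in $W$. The compact sets $\overline X_\mu$ therefore decrease to $\overline X_\lambda$ as $\mu\uparrow\lambda$. By (5), (6) and compactness, for $\mu$ close enough to $\lambda$ the set $Y=X_\mu$ is bounded, satisfies (6), and has the property
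$$x\in Y,\quad s=\nabla E(x),\quad s_1\ge1-\beta/2\quad\implies\quad x=\xi(s).\tag{8}$$
In particular, (7) holds for $\mu$.

We show that each fibre $Y_s=\{x\in Y:\nabla E(x)=s\}$, $s\in V_\mu$, is connected. It is compact, and by (8) we may assume $s_1<1$. Put $T=-\log s_1$ and $\hat s=s/s_1$. Let $0<\delta<\beta/2$ be so small that the closed $2\delta$-neighbourhood of the segment $[s,\hat s]$ lies in $V_\mu$.

By the range condition and a partition of unity, there is a smooth compactly supported vector field $v$ with $|Hv-\nabla E|\le\delta\exp(-T)$ on $\overline Y$. Let $\chi_\tau$ be its flow. As long as a trajectory stays in $\overline Y$ and $|\tau|\le T$, integration gives
$$|\nabla E(\chi_\tau x)-\exp(\tau)\nabla E(x)|\le\delta.\tag{9}$$
Let $S\subset Y$ be the image under $\xi$ of the closed ball of radius $\delta$ about $\hat s$. Consider trajectories that run for time $T$, either forward from $Y_s$ or backward from $S$. By (9) their gradients stay in $V_\mu$, so they cannot reach $\partial Y$. By (8) and (9), $\chi_T(Y_s)\subset S$.

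Thus $\chi_{-T}(S)$ is a connected subset of $Y$ that contains $Y_s$, and on it $|\nabla E-s|\le2\delta$. By compactness of $\overline Y$, it lies in any given neighbourhood of $Y_s$ once $\delta$ is small. So $Y_s$ is connected.

Suppose $H$ is not positive semi-definite throughout $Y$, and apply Lemma 2 with $O=Y$. Since $Y$ is bounded, the resulting affine subspace is a single point $u$. So $H(u)$ is nonsingular and not positive semi-definite. Then $u$ is isolated in its fibre $Y_s$, and hence is the whole fibre. By (7), $u$ is a local minimiser of $E(x)-s^Tx$, which is a contradiction.

Hence $E$ is locally convex on $Y$. So $E(x)-s^Tx$ is locally constant on $Y_s$, and therefore constant on it. By (7), every point of $Y_s$ minimises $E(x)-s^Tx$ over $\overline Y$. This is (4) for $\mu$.

*Step 4. Construction of $\Phi$.*

By Steps 1 and 3, every $\lambda\in(0,1]$ is good. Put
$$X=\bigcup_\lambda X_\lambda,\qquad\Phi(x)=\sup_{v\in X}\big[E(v)+\nabla E(v)^T(x-v)\big].$$
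By (4), $\Phi=E$ on $X$. The function $\Phi$ is convex, and it is finite because $\nabla E$ is bounded on $X$.

If $s\in\Gamma$ and $|s|<1$, then $s\in V_\lambda$ for some $\lambda$. The set of minimisers of $\Phi(x)-s^Tx$ is convex. It meets the open set $X_\lambda$ in the compact fibre over $s$, which is nonempty by (7). Being connected, it equals that fibre.

Finally, for $0<\tau<1$ take $v\in X$ with $\nabla E(v)=\tau e$. By (4), $e^Tv\le e^Tu_0$. Hence $\Phi(x)\ge\inf E+\tau e^T(x-u_0)$, and we let $\tau\to0$. ∎

**THEOREM 4.** (Converse Duality) Let $(x^*,y^*,w^*,p^*)$ be optimal for (2MD), with value $d$. Suppose that
$$F(x)=f(x)-y^{*T}g(x)+x^TBw^*$$
is weakly second order pseudo-invex and that $\nabla^2F(x^*)$ is positive definite. Then (P) has an optimal solution $z$, and
$$\varphi(z)=d=F(z)=\min F.\tag{10}$$

PROOF: Put $h=F-d$. Since $DF(x^*,p^*)=0$ and $QF(x^*,p^*)=d$, Definition 2 gives $h\ge0$. By dual optimality, for every $(y,w)\in\Lambda$,
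$$DF_{y,w}(u,p)=0\implies QF_{y,w}(u,p)\le d.\tag{11}$$

Let $E=\exp h$. Its Hessian $E(\nabla^2h+\nabla h\nabla h^T)$ is positive definite at $x^*$. Suppose that at some point $u$ the vector $\nabla E$ is not in the range of $\nabla^2E$. Then some $p\in\ker\nabla^2E(u)$ has $\nabla h(u)^Tp=1$. This gives $Dh(u,p)=0$ and $Qh(u,p)=h(u)+\frac12>0$, contrary to (11).

So Proposition 3 applies to $E$. Put $\Psi=\log\Phi$. Then $\Psi\ge0$, $\Psi=h$ on $X$, and
$$s\in\partial\Phi(u),\quad s\in\Gamma,\quad|s|<\rho\quad\implies\quad u\in X.\tag{12}$$

*Step 1. Choice of $z$.*

Fix $c>\inf\Psi$ and a closed ball $\Theta\subset\Gamma$ of positive radius, and let $K=\{\Psi\le c\}$. As in Proposition 1, $-\theta^Tx$ is coercive on $K$ for every $\theta\in\Gamma$. In particular, the support function of $K$ is finite on $\Gamma$, and hence bounded on $\Theta$. So for small $\varepsilon>0$ and all $\theta\in\varepsilon\Theta$, the function $\Psi^{1/3}-\theta^Tx$ attains its minimum over $K$, and does so only where $\Psi<c$.

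Suppose such a minimiser $u$ has $\Psi(u)>0$. Taking directional derivatives gives
$$3\Phi(u)\Psi(u)^{2/3}\theta\in\partial\Phi(u).$$
The scalar factor is bounded on $K$, so (12) gives $u\in X$ if $\varepsilon$ is small enough. Then $\Psi=h$ near $u$, and Lemma 1 contradicts (11).

Thus the closed convex set $Z=\{\Psi=0\}$ is nonempty, and the minimisers are exactly the maximisers of $\theta^Tx$ on $Z$. Choose $\theta$ in the interior of $\varepsilon\Theta$ at which the support function of $Z$ is differentiable. The maximiser $z$ is then unique. So $\Psi(z)=0$, and $z$ is a strict local minimiser of $\Psi^{1/3}-\theta^Tx$.

*Step 2. Perturbation.*

Let $\ell$ be any $C^2$ function with $\ell(z)>0$. On a small closed ball about $z$, the functions $(\Psi+\delta\ell)^{1/3}-\theta^Tx$ converge uniformly to $\Psi^{1/3}-\theta^Tx$ as $\delta\downarrow0$. Hence, for small $\delta$, they have local minimisers $u_\delta$ with $u_\delta\to z$.

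Put $b_\delta=\Psi(u_\delta)+\delta\ell(u_\delta)$. Then $b_\delta\to0$, and $b_\delta\ge\delta\ell(z)/2>0$ for small $\delta$. So $\delta=o(b_\delta^{2/3})$. Taking directional derivatives gives
$$\Phi(u_\delta)\big(3b_\delta^{2/3}\theta-\delta\nabla\ell(u_\delta)\big)\in\partial\Phi(u_\delta).$$
This vector tends to $0$, and its direction tends to that of $\theta\in\Gamma$. By (12), $u_\delta\in X$ for small $\delta$.

*Step 3. Optimality of $z$.*

Taking $\ell\equiv1$ shows that $z\in\overline X$. Hence $h(z)=\Psi(z)=0$, that is, $F(z)=d=\min F$.

Now let $(y,w)\in\Lambda$ and $\ell=F_{y,w}-F$, and suppose $\ell(z)>0$. For $0<\delta<1$,
$$h+\delta\ell=F_{y_\delta,w_\delta}-d,\qquad\text{where }(y_\delta,w_\delta)=(1-\delta)(y^*,w^*)+\delta(y,w)\in\Lambda.$$
By Step 2, for small $\delta$ the point $u_\delta$ is a local minimiser of $(h+\delta\ell)^{1/3}-\theta^Tx$ at which $h+\delta\ell>0$. Lemma 1 again contradicts (11). Therefore
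$$f(z)-y^Tg(z)+z^TBw\le d\qquad\text{for all }(y,w)\in\Lambda.$$
It follows that $g(z)\ge0$ and, by (1), that $\varphi(z)\le d$. On the other hand, $\varphi(x)\ge F(x)\ge d$ for every feasible $x$. So $z$ is optimal for (P) and (10) holds. ∎

The invexity hypothesis of Theorem 4 is also necessary for its conclusion, since (10) and (11) together imply that $F$ is weakly second order pseudo-invex. I do not know whether Theorem 3(a) holds for $r\ge1$ when $\eta$ may depend on $p$ and $F$ is not convex.

Finally, the square root term entered the proofs only through (1). Theorems 1–4 therefore remain true when it is replaced by the support function of any nonempty compact convex set, with $Bw$ replaced by a variable point of that set.

## References

[1] J.M. Ball, 'Strict convexity, strong ellipticity, and regularity in the calculus of variations', *Math. Proc. Cambridge Philos. Soc.* 87 (1980), 501–513.

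[2] C.R. Bector and B.K. Bector, '(Generalized)-binvex functions and second order duality for a nonlinear programming problem', *Congr. Numer.* 52 (1986), 37–52.

[3] S. Chandra, B.D. Craven and B. Mond, 'Generalized concavity and duality with a square root term', *Optimization* 16 (1985), 653–662.

[4] P. Hartman and L. Nirenberg, 'On spherical image maps whose Jacobians do not change sign', *Amer. J. Math.* 81 (1959), 901–920.

[5] I. Husain, N.G. Rueda and Z. Jabeen, 'Fritz John second-order duality for nonlinear programming', *Appl. Math. Lett.* 14 (2001), 513–518.

[6] O.L. Mangasarian, 'Second and higher-order duality in nonlinear programming', *J. Math. Anal. Appl.* 51 (1975), 607–620.

[7] E.J. McShane, 'The Lagrange multiplier rule', *Amer. Math. Monthly* 80 (1973), 922–925.

[8] B. Mond, 'A class of nondifferentiable mathematical programming problems', *J. Math. Anal. Appl.* 46 (1974), 169–174.

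[9] B. Mond and T. Weir, 'Generalized convexity and higher order duality', *J. Math. Sci.* 16–18 (1981–1983), 74–94.

[10] R.T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, 1970).

[11] S. Smale, 'A convergent process of price adjustment and global Newton methods', *J. Math. Econom.* 3 (1976), 107–120.

[12] X.M. Yang, X.Q. Yang and K.L. Teo, 'Huard type second-order converse duality for nonlinear programming', *Appl. Math. Lett.* 18 (2005), 205–208.

[13] X.M. Yang and P. Zhang, 'On second-order converse duality for a nondifferentiable programming problem', *Bull. Austral. Math. Soc.* 72 (2005), 265–270.

[14] J. Zhang and B. Mond, 'Duality for a non-differentiable programming problem', *Bull. Austral. Math. Soc.* 55 (1997), 29–44.
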